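# Stability of Truncated Schwarz Methods for Maxwell's Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical Schwarz method with characteristic transmission conditions converges without overlap for the Maxwell problem of a Crank–Nicolson step. We ask whether the time stepping remains stable when this iteration is started from the previous step and stopped after $m$ iterations. We study the parallel, unrelaxed, non-overlapping iteration, with space kept continuous. For $m=1$ the scheme is stable on every Lipschitz decomposition, and on two half spaces in vacuum no $m$ has a growing mode. We prove that nevertheless every $m\ge2$ is unstable in suitable configurations, with amplification at least $e^{c/\Delta t}$ over a fixed time interval as $\Delta t\to0$. In vacuum, four subdomains meeting at right angles along an edge suffice when $m=2,6,10,\dots$. For arbitrary $m\ge2$ one can take these four subdomains with two suitable dielectrics, or $2m+1$ subdomains in vacuum. The cause is a family of error modes that circulate around the edge. Averaging the $m$ iterates with equal weights restores stability for all Lipschitz decompositions and all bounded positive coefficients, and no other nondecreasing choice of weights does so.

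## 1. Introduction

Non-overlapping Schwarz methods with Robin conditions go back to Lions [15], and for Maxwell's equations to Després, Joly and Roberts [9]. Dolean, Gander and Gerardo-Giorda [10] applied them to the problem that must be solved in each step of an energy-conserving implicit scheme. They proved convergence on two half spaces, even without overlap, and constructed faster transmission conditions. Later work treats the curl-curl formulation [11], coefficient jumps [12], general decompositions [7, 8, 16] and cross points of finite element discretizations [14]. In all these results, the iteration is run to convergence on one fixed problem.

For time-dependent problems there is also a theory of the opposite extreme, a single solve per step. That one delayed exchange of wave variables preserves an energy is the principle of wave digital filters [13]. Loosely coupled Robin–Robin schemes are likewise unconditionally stable [4], in contrast to explicit Dirichlet–Neumann coupling [6], and a separate correction sweep can improve their accuracy [5]. For the wave equation, non-iterative methods with overlap are analyzed in [2, 3]. One would expect that a few iterations per step, lying between two stable extremes, are also stable. The closest warning we know is Teukolsky's observation [18] that the stability of the explicit iterated Crank–Nicolson method depends on the number of iterations. We know of no corresponding analysis for Schwarz iterations in Maxwell time stepping.

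We show that the expectation is wrong. If the last of $m$ iterates is accepted, the scheme is stable for all decompositions and media only when $m=1$. For $m\ge2$ it can amplify by a fixed factor $\gamma>1$ per step, however small the step is. For $m=2$ this happens on an ordinary decomposition into boxes, in vacuum. The growing modes are attached to a *cross edge*, a line along which three or more subdomains meet, and they oscillate along this line. Fourier analysis on two half spaces does not detect them. We also give a remedy that needs no additional solve, and prove that it is the only one among averages of the iterates with nondecreasing weights. All results concern the parallel iteration without relaxation, overlap or spatial discretization.

Section 2 sets up the subdomain problems. Section 3 defines the algorithms, proves stability of the averaged one, and treats two half spaces. Section 4 contains the main results: the high frequency limit of the iteration at a cross edge, an instability criterion, its transfer to general domains, and the classification of the weights. Section 5 lists what remains open.

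## 2. Maxwell's Equations

We consider
$$-\varepsilon\partial_tE+\operatorname{curl}H-\sigma E=J,\qquad \mu\partial_tH+\operatorname{curl}E=0, \tag{2.1}$$
in $\Omega=\mathbb R^3$, or in a bounded Lipschitz domain with $E\times n=0$ on $\partial\Omega$. The coefficients are bounded and measurable, $\varepsilon$ and $\mu$ have positive lower bounds, and $\sigma\ge0$. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the $L^2$ product and norm. For $u=(E,H)$ we use the energy norm $\|u\|^2=(\varepsilon E,E)+(\mu H,H)$, with product $(\cdot,\cdot)_{\varepsilon,\mu}$.

Let $\Omega$ be split into finitely many non-overlapping Lipschitz subdomains $\Omega_j$. On the interfaces we fix an impedance $Z$, bounded between positive constants and equal on the two sides. With $n$ the outward normal of $\Omega_j$ and $E_T$ the tangential part of $E$, the incoming and outgoing traces are
$$\mathcal B^\mp u=\frac{E_T\mp Z\,H\times n}{2\sqrt Z}. \tag{2.2}$$
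For $Z=\sqrt{\mu/\varepsilon}$ these are, up to normalization, the characteristic variables of [10]. All our unstable examples use this choice, with coefficients that are continuous across the interfaces. By *vacuum* we mean $\varepsilon=\mu=Z=1$ and $\sigma=0$.

Interface data lie in $X=\bigoplus_jL^2_T(\partial\Omega_j\cap\Omega)$, the space of square integrable tangential fields, with product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The operator $\Pi$ exchanges the data on the two sides of each interface. It is a unitary involution, and the transmission conditions read $\mathcal B^-u=\Pi\mathcal B^+u$.

Put $\kappa=2/\Delta t$. The midpoint value $u$ of a Crank–Nicolson step from $u^*=(E^*,H^*)$, with incoming data $g\in X$, is defined as follows. Let $V$ be the space of fields that lie in $H(\operatorname{curl},\Omega_j)$ for each $j$, and whose tangential traces are in $L^2(\partial\Omega_j)$ and vanish on $\partial\Omega$. We seek $E\in V$ and $H\in L^2$ such that, for all $v\in V$,
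$$\begin{aligned}
&\kappa(\varepsilon(E-E^*),v)+(\sigma E+J,v)-(H,\operatorname{curl}v)+\langle Z^{-1}E_T-2Z^{-1/2}g,v_T\rangle=0,\\
&\kappa\mu(H-H^*)+\operatorname{curl}E=0 .
\end{aligned}\tag{2.3}$$
These are independent subdomain problems. After $H$ is eliminated, they are uniquely solvable by the Lax–Milgram lemma. The outgoing trace is $\mathcal B^+u=Z^{-1/2}E_T-g$. For $J=0$, the choice $v=E$ gives
$$\kappa\operatorname{Re}(u-u^*,u)_{\varepsilon,\mu}+\|\sigma^{1/2}E\|_0^2+|\mathcal B^+u|^2=|g|^2. \tag{2.4}$$

When $\sigma=0$, we call *$s$-problem* the problem (2.3) with $J=0$, $u^*=0$, and $\kappa$ replaced by a complex number $s$, $\operatorname{Re}s>0$. It is also uniquely solvable. We write $S(s)g=\mathcal B^+u$ and $D(s)=\Pi S(s)$. Then
$$|S(s)g|^2=|g|^2-\operatorname{Re}s\,\|u\|^2, \tag{2.5}$$
and $D(\kappa)$ is the iteration operator of the classical Schwarz method.

## 3. Truncated Schwarz Methods

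### 3.1. The Last Iterate and Averaged Algorithms

Fix $m\ge1$ and real weights $w_1,\dots,w_m$ with sum one. Given $(u^n,g^n)$, set $g_0=g^n$ and compute, for $l=1,\dots,m$,
$$u_l=\text{the solution of (2.3) with data }(u^n,g_{l-1}),\qquad g_l=\Pi\mathcal B^+u_l. \tag{3.1}$$
The step is completed by
$$\bar u=\sum_lw_lu_l,\qquad u^{n+1}=2\bar u-u^n,\qquad g^{n+1}=g_m. \tag{3.2}$$
The usual truncation, $w=(0,\dots,0,1)$, will be called the *last iterate algorithm*. The choice $w_l=1/m$ is the *averaged algorithm*. The two coincide for $m=1$.

For $J=0$, let $G$ be the map $(u^n,g^n)\mapsto(u^{n+1},g^{n+1})$. We measure it in the norm
$$|||(u,g)|||^2=\|u\|^2+\frac{2\Delta t}{m}|g|^2 .$$
An algorithm is *stable* if, for each $T$, the norms $\|G^n\|$ with $n\Delta t\le T$ remain bounded as $\Delta t\to0$.

### 3.2. Stability Analysis for the Averaged Algorithm

**Theorem 3.1.** *For every decomposition and medium as in Section 2, every $m$ and every $\Delta t$, the averaged algorithm with $J=0$ satisfies*
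$$|||(u^{n+1},g^{n+1})|||^2+\frac1m\sum_{l=1}^m\Big(4\|u_l-\bar u\|^2+2\Delta t\|\sigma^{1/2}E_l\|_0^2\Big)=|||(u^n,g^n)|||^2. \tag{3.3}$$
*For general $J$, let $U^n$ be the Crank–Nicolson solution on the undivided domain, with $U^0=u^0$. Assume that $\bar U^n=(U^{n+1}+U^n)/2$ lies in $H^1(\Omega_j)^6$ for all $j$ and $n$, and put $\hat g^n=\mathcal B^-\bar U^n$. Then*
$$\|u^n-U^n\|\le\Big(\frac{2\Delta t}{m}\Big)^{1/2}\Big(|g^0-\hat g^0|+\sum_{i=1}^{n-1}|\hat g^i-\hat g^{i-1}|\Big). \tag{3.4}$$

*Proof.* Multiplying (2.4) by $4/\kappa=2\Delta t$ gives
$$\|2u_l-u^n\|^2+2\Delta t\big(\|\sigma^{1/2}E_l\|_0^2+|g_l|^2\big)=\|u^n\|^2+2\Delta t|g_{l-1}|^2 .$$
We average over $l$. The interface terms telescope, and the mean of $\|2u_l-u^n\|^2$ is $\|u^{n+1}\|^2+\frac4m\sum_l\|u_l-\bar u\|^2$. This proves (3.3).

If a step starts from $(U^n,\hat g^n)$, all iterates equal $\bar U^n$, and the step returns $(U^{n+1},\hat g^n)$. The error $e^n=(u^n-U^n,g^n-\hat g^n)$ thus satisfies $e^{n+1}=Ge^n+(0,\hat g^n-\hat g^{n+1})$. Since $\|G\|\le1$, (3.4) follows. ∎

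**Remark 1.** For $m=1$, (3.3) is the familiar energy identity for delayed coupling, cf. [4, 13]. Averaging the iterates of a unitary feedback loop is also used in quantum computing [1]. The sum in (3.4) is a total variation in time, and when the bracket stays bounded the error is $O((\Delta t/m)^{1/2})$. We do not claim that this rate is optimal.

### 3.3. Normal Modes and the Case of Two Half Spaces

The next lemma reduces the search for growing modes to an interface equation. It also holds for each Fourier mode in a direction of translation invariance. We write
$$D=D(\kappa),\qquad \Sigma_l=\sum_{i=0}^{l-1}D^i,\qquad T=\sum_lw_l\Sigma_{l-1}.$$

**Lemma 3.2.** *Let $\sigma=0$, $|z|>1$ and $s=\kappa\frac{z-1}{z+1}$. Then $z$ is an eigenvalue of $G$ if and only if*
$$\Phi=z-D^m-\big(D(s)-D\big)\big(\Sigma_m+(z-1)T\big) \tag{3.5}$$
*has a nontrivial kernel.*

*Proof.* Note that $\operatorname{Re}s>0$. For fixed $u^n$, the iteration (3.1) has the form $g_l=y+Dg_{l-1}$. With $f=(g_1-g_0)/(z-1)$ we get $g_l=g_0+(z-1)\Sigma_lf$. Hence $g_m=zg_0$ is equivalent to $g_0=\Sigma_mf$, and in that case
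$$y=(z-D^m)f,\qquad \bar g:=\sum_lw_lg_{l-1}=\big(\Sigma_m+(z-1)T\big)f .$$
The field $\bar u$ solves (2.3) with data $(u^n,\bar g)$. The relation $u^{n+1}=zu^n$ is equivalent to $\kappa(\bar u-u^n)=s\bar u$, that is, to $\bar u$ solving the $s$-problem with data $\bar g$. It implies $y+D\bar g=D(s)\bar g$, which is $\Phi f=0$. If $f=0$, then $g_0$, $\bar g$, $\bar u$ and $u^n$ all vanish.

Conversely, let $\Phi f=0$ with $f\neq0$. Define $\bar g$ as above, let $\bar u$ solve the $s$-problem with data $\bar g$, and put $u^n=2\bar u/(1+z)$ and $g_0=\Sigma_mf$. Then $y=(D(s)-D)\bar g=(z-D^m)f$, so $g_1-g_0=(z-1)f\ne0$. The formulas above now show that $(u^n,g_0)$ is an eigenvector. ∎

**Remark 2.** In [10] the iteration acts on $u^{n+1}$ instead of the midpoint value. Multiplying the iterates of a mode of the last iterate algorithm by $2z/(1+z)$ gives a mode of that formulation, with initial guess $u^n$ and the same factor $z$.

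**Theorem 3.3.** *For two half spaces in vacuum, the last iterate algorithm has no eigenvalue with $|z|>1$, for any $m$, any $\Delta t$ and any tangential wave vector $k$.*

*Proof.* As in [10], $D(s)$ is diagonal in the basis of even and odd, transverse electric and transverse magnetic modes. Its entries are $\pm r(s)$, where
$$r(s)=\frac{\lambda-s}{\lambda+s}=\frac{|k|^2}{(\lambda+s)^2},\qquad \lambda=\sqrt{|k|^2+s^2},\qquad |r(s)|<1 .$$
Fix an entry, so that $D=\pm r(\kappa)\in(-1,1)$. Since $T=\Sigma_{m-1}$, the equation $\Phi=0$ becomes
$$1=\pm r(s)\,(1-a+a/z),\qquad a=D^{m-1}/\Sigma_m\le1 .$$
If $a\ge0$, the right side has modulus less than one. If $a<0$, then $k\ne0$, the sign is negative, and the equation reads
$$-1=r(s)\Big(1+\frac{2|a|s}{\kappa+s}\Big).$$
For real $s$ the right side is positive. For $\operatorname{Im}s>0$ its two factors have arguments in $(-\pi,0)$ and $(0,\pi/2)$, so their product is not negative. The case $\operatorname{Im}s<0$ follows by conjugation. ∎

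## 4. The Case of Cross Edges

An *edge configuration* consists of $N\ge3$ half planes $F_1,\dots,F_N$ in $\Omega=\mathbb R^3$, bounded by the $x_3$ axis and numbered counterclockwise modulo $N$. The subdomain $\Omega_j=W_j\times\mathbb R$ is the wedge between $F_j$ and $F_{j+1}$. We assume that $\sigma=0$, that $\varepsilon$ and $\mu$ are piecewise constant functions of the polar angle with finitely many pieces, and that $Z$ equals a constant $Z_j$ on $F_j$.

We consider fields proportional to $e^{ikx_3}$, $k>0$, and rescale lengths so that $k=1$. This changes $\kappa$ into
$$\kappa=\frac{2}{k\Delta t}.$$
High frequencies along the edge therefore correspond to $\kappa\to0$, whatever the time step.

In Sections 4.1, 4.2 and 4.4, fields are functions on the plane sectors $W_j$, and $\nabla=(\partial_1,\partial_2,i)$. A field is then in $H(\operatorname{curl})$ exactly when its third component is in $H^1$ and the first two form an $L^2$ field with scalar curl in $L^2$. Green's formula pairs traces in $H^{1/2}$ with traces in $H^{-1/2}$, so it holds with ordinary integrals for fields in $V$. The $s$-problem is thus equivalent to the differential equations for $E,H\in V$, together with $\mathcal B^-u=g$.

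### 4.1. The High Frequency Limit of the Schwarz Iteration

Let $P$ be the orthogonal projection of $X$ onto the data which on each $\partial W_j$ have the form $Z^{-1/2}\nabla_Tp$ with $p\in H^1(\partial W_j)$.

**Theorem 4.1.** *In an edge configuration, the solution operator $g\mapsto u(s)$ of the $s$-problem and the operator $S(s)$ extend holomorphically to a disc around $s=0$, and*
$$S(s)=(2P-I)\big(I-sQ+O(s^2)\big),\qquad \langle Qg,g\rangle=\tfrac12\|u(0)\|^2>0\quad(g\ne0). \tag{4.1}$$
*Moreover $E(0)=\nabla p$, where $p$ minimizes $\int\varepsilon|\nabla p|^2$ subject to $Z^{-1/2}\nabla_Tp=2Pg$.*

*Proof.* We work on one sector $W$. Testing with $\nabla H_0^1(W)$ shows that the $s$-problem can be posed on
$$V'=\{E\in V:(\varepsilon E,\nabla p)=0\text{ for all }p\in H_0^1(W)\}.$$
Let $V_0$ be the kernel of the curl in $V'$, and $V_1$ its orthogonal complement in $V'$ for the norm of $V$. We claim that
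$$\|E\|_V\le C|E_T|\ \text{ on }V_0,\qquad \|E\|_V\le C\|\operatorname{curl}E\|_0\ \text{ on }V_1. \tag{4.2}$$

A field in $V_0$ is $\nabla p$ with $p=-iE_3$, and $p$ minimizes $\int\varepsilon|\nabla p|^2$ for its boundary values. These range over all of $H^1(\partial W)$, and $|E_T|=\|p\|_{H^1(\partial W)}$. The extension theorem for traces gives the first bound.

For the second bound, the field $E'=E-\nabla(-iE_3)$ has zero third component. Its norm in the planar space $H(\operatorname{curl},W)$ equals $\|\operatorname{curl}E\|_0$. We extend it to $\mathbb R^2$ by flattening $\partial W$ with a bi-Lipschitz map and reflecting. We then remove from its Fourier transform the component parallel to $(\xi_1,\xi_2,1)$. The result has the same curl as $E$ in $W$, and its $H^1$ norm is at most $C\|\operatorname{curl}E\|_0$. Subtracting an element of $\nabla H^1_0(W)$ puts it in $V'$. A field $E\in V_1$ has the smallest norm among the fields of $V'$ with its curl, so (4.2) follows.

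Now write $E=E_0+sE_1$ and $v=v_0+v_1$, with $E_i,v_i\in V_i$. Then $H=-\mu^{-1}\operatorname{curl}E_1$, and the $s$-problem is
$$\begin{aligned}
&(\mu^{-1}\operatorname{curl}E_1,\operatorname{curl}v_1)+\langle Z^{-1}E_{0,T},v_T\rangle\\
&\qquad+s\big[(\varepsilon(E_0+sE_1),v)+\langle Z^{-1}E_{1,T},v_T\rangle\big]=2\langle Z^{-1/2}g,v_T\rangle .
\end{aligned}$$
This system is polynomial in $s$. At $s=0$ it is block triangular, and its diagonal blocks are coercive by (4.2). Its solution is therefore holomorphic near $0$. The equations with $v=v_0$ give $Z^{-1/2}E_{0,T}=2Pg$ at $s=0$, so $S(0)=2P-I$.

Expanding (2.5) to first order yields $2\operatorname{Re}(s\langle Qg,g\rangle)=\operatorname{Re}s\,\|u(0)\|^2$ for all directions $s$ in the right half plane. Hence $\langle Qg,g\rangle=\frac12\|u(0)\|^2$. If $u(0)=0$, then $Z^{-1/2}g$ is orthogonal to the traces of all $v\in V$, and so $g=0$. ∎

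The limit $D_0=D(0)=\Pi(2P-I)$ is unitary, and we can describe it explicitly. With $r$ the distance to the edge, consider on each face the unit vector
$$\theta=\nabla_Te^{-r}=(-e_r+ie_3)e^{-r}.$$
Let $\theta_j^+$ and $\theta_j^-$ be its copies on the faces $F_j$ and $F_{j+1}$ of $W_j$. Let $X_1$ be the span of these $2N$ vectors, and $X_2=X_1^\perp$.

**Theorem 4.2.** *The spaces $X_1$ and $X_2$ are invariant under $D_0$, and $D_0^2=I$ on $X_2$. If all $Z_j$ are equal, then*
$$D_0\theta_j^+=\theta_{j+1}^+,\qquad D_0\theta_j^-=\theta_{j-1}^-. \tag{4.3}$$
*In general, let $0<\phi<\pi$, and let $c\in\mathbb C^N\setminus\{0\}$ satisfy*
$$\frac{Z_j^{-1}c_{j-1}+Z_{j+1}^{-1}c_{j+1}}{Z_j^{-1}+Z_{j+1}^{-1}}=c_j\cos\phi. \tag{4.4}$$
*Put $a_j=Z_j^{-1/2}\theta_j^++Z_{j+1}^{-1/2}\theta_j^-$ and $a=\sum_jc_ja_j$. Then $a$ and $\Pi a$ span an invariant plane on which $D_0$ has the eigenvalues $e^{\pm i\phi}$.*

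*Proof.* On one face, integration by parts gives
$$\langle\nabla_Tp,\theta\rangle=\int_0^\infty(p-p')e^{-r}\,dr=p(0).$$
The range of $P$ on $\partial W_j$ is therefore the orthogonal sum of $\mathbb Ca_j$ and of the spaces $\nabla_TH_0^1(0,\infty)$ on the two faces, and the latter lie in $X_2$. On $X_2$, the projection $P$ acts face by face and in the same way on both sides. It commutes there with $\Pi$, which gives $D_0^2=I$.

On $X_1$ we have $\Pi\theta_j^-=\theta_{j+1}^+$. If the $Z_j$ are equal, $2P-I$ exchanges $\theta_j^+$ and $\theta_j^-$, and (4.3) follows. In general, (4.4) says that $P\Pi a=\cos\phi\,a$. Thus $a$ and $\Pi a$ are independent, $D_0a=\Pi a$, and $D_0\Pi a=2\cos\phi\,\Pi a-a$. ∎

**Remark 3.** By (4.3), at high frequency the error $\theta$ is handed around the edge, one subdomain per iteration. This produces non-real eigenvalues, which do not occur for two half spaces. The last step of the proof is Szegedy's spectral computation for a product of two reflections [17], applied to the random walk (4.4).

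### 4.2. Growing Modes

The weights enter the instability criterion only through the function
$$b(\phi)=\sum_{l=1}^mw_l\cos\big((m-l+\tfrac12)\phi\big).$$
For the last iterate algorithm, $b(\phi)=\cos(\phi/2)$. The subspace $Y$ in the next theorem allows us to exploit symmetries.

**Theorem 4.3.** *In an edge configuration, let $Y\subset X$ be a closed subspace that is invariant under all $D(s)$. Let $\nu=e^{i\phi}$, $0<\phi<\pi$, be an eigenvalue of $D_0|_Y$, and assume that no other eigenvalue of $D_0|_Y$ has $m$-th power $\nu^m$. Suppose that one of the following holds:*

1. *$\nu^m\ne-1$ and $b(\phi)\tan(m\phi/2)>m\sin(\phi/2)$;*
2. *$\nu^m=-1$ and $b(\phi)\neq0$.*

*Then for all sufficiently small $\kappa$ the step operator has an eigenvalue with $|z|>1$. For some $C>0$, it satisfies $|z|=1+C\kappa+o(\kappa)$ in the first case, and $|z|=1+C\sqrt\kappa+o(\sqrt\kappa)$ in the second.*

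*Proof.* By Theorem 4.2, the unitary operator $D_0$ has finite spectrum, and the eigenspace $Y_\nu$ of $D_0|_Y$ is finite dimensional. The compression $Q_\nu$ of $Q$ to $Y_\nu$ is positive definite. Let $q>0$ be one of its eigenvalues.

Put $z=\nu^m(1+\zeta)$, and regard $\Phi|_Y$ as a holomorphic function of three independent small variables $\zeta,s,\kappa$. For $s=\kappa=0$ it equals $z-D_0^m$. This operator is block diagonal for the splitting of $Y$ into $Y_\nu$ and its orthogonal complement. By assumption, it is invertible on the complement for small $\zeta$. Hence $\Phi|_Y$ has a kernel exactly when its Schur complement $F$ on $Y_\nu$ is singular. The off-diagonal blocks are $O(|s|+|\kappa|)$, so they contribute only second order terms to $F$.

By (4.1), the compression of $D^m$ is $\nu^m(I-m\kappa Q_\nu)+O(\kappa^2)$, and $D(s)-D=-(s-\kappa)D_0Q$ to first order. At $\zeta=\kappa=0$, the operator $\Sigma_m+(z-1)T$ acts on $Y_\nu$ as multiplication by $\frac{1-\nu^m}{1-\nu}\sum_lw_l\nu^{l-1}$. Therefore
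$$\nu^{-m}F=\zeta+\big(m\kappa+\beta(s-\kappa)\big)Q_\nu+O(|\zeta|^2+|s|^2+|\kappa|^2),\qquad \beta=\frac{1-\nu^m}{1-\nu}\sum_lw_l\nu^{l-m}. \tag{4.5}$$
We now impose the relation of Lemma 3.2, which is $s-\kappa=-2\kappa/(1+z)$.

In the first case, set $\zeta=\kappa\omega$. As $\kappa\to0$, locally uniformly in $\omega$,
$$\frac{\nu^{-m}F}{\kappa}\longrightarrow\omega+\Big(m-\frac{2\beta}{1+\nu^m}\Big)Q_\nu .$$
The determinant of the limit has an isolated zero at $\omega_0=q\big(\frac{2\beta}{1+\nu^m}-m\big)$. The identities
$$\frac{1-\nu^m}{1+\nu^m}=-i\tan\frac{m\phi}2,\qquad \frac2{1-\nu}=\frac{ie^{-i\phi/2}}{\sin(\phi/2)}$$
give
$$\operatorname{Re}\omega_0=q\Big(\frac{b(\phi)\tan(m\phi/2)}{\sin(\phi/2)}-m\Big)>0 .$$

In the second case $1+z=-\zeta$, and we set $\zeta=\sqrt\kappa\,\omega$. Then $s=\kappa+2\sqrt\kappa/\omega$, and locally uniformly for $\omega\ne0$,
$$\frac{\nu^{-m}F}{\sqrt\kappa}\longrightarrow\omega+\frac{2\beta}{\omega}Q_\nu .$$
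The determinant of the limit vanishes when
$$\omega^2=-2q\beta. \tag{4.6}$$
Since $\operatorname{Im}\beta=b(\phi)/\sin(\phi/2)\neq0$, one root $\omega_0$ has positive real part.

In both cases, Hurwitz's theorem gives zeros $\omega\to\omega_0$ of $\det F$. As $|z|=|1+\zeta|$, Lemma 3.2 completes the proof, with $C=\operatorname{Re}\omega_0$. ∎

### 4.3. General Domains

We say that a problem on $\Omega$ *contains* an edge configuration if, after a rigid motion, the subdomains, the coefficients and $Z$ of the two problems agree in some ball in $\Omega$ centered on the edge. Outside this ball nothing is assumed beyond Section 2.

**Theorem 4.4.** *Suppose that the problem contains an edge configuration satisfying the hypotheses of Theorem 4.3. Then there are $\gamma>1$ and $T_0>0$, independent of $\Delta t$, such that*
$$\|G^n\|\ge\tfrac16\gamma^n\qquad\text{whenever }n\Delta t\le T_0. \tag{4.7}$$
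*In particular, the algorithm is not stable.*

*Proof.* We rescale space and time so that $\Delta t=2$. This does not change $\|G^n\|$, and the two problems now agree in a ball of radius $R$ proportional to the inverse of the original step. Let $G_*$ be the step operator of the edge configuration on $\mathbb R^3$. By Theorem 4.3, its Fourier components in $x_3$ have spectral radius at least some $\gamma>1$ for an interval of wave numbers. Hence $\|G_*^n\|\ge\gamma^n$.

We need two observations. The first is a weighted estimate. Let $\alpha=\frac12\min\sqrt{\varepsilon\mu}$ for the edge configuration. Let $\varphi$ be a bounded Lipschitz function with $|\nabla\varphi|\le\alpha$, whose gradient is supported where the two problems agree. If $u$ solves (2.3) with data $(u^*,g)$ and $J=0$, then $e^{-\varphi}u$ solves it with data $(e^{-\varphi}u^*+f,e^{-\varphi}g)$, where $\|f\|\le\frac12\|e^{-\varphi}u\|$. By (2.4), each solve is therefore bounded in the norms weighted by $e^{-\varphi}$, with a constant independent of $\varphi$.

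The second is geometric. Every ball of radius $4\rho$ in the edge configuration can be translated, together with its interfaces and coefficients, into the ball of radius $C_0\rho$ about the origin. If its distance from the edge is at most a large multiple of $\rho$, we translate along the edge. Otherwise it meets at most one interface or material boundary, and we slide it along that half plane, or within the homogeneous wedge containing it.

Let $\rho\ge1$ with $C_0\rho\le R$. Let $v$ be any initial state for $G_*$, and $u_l^i$ its iterates in the first $n$ steps. For $x\in\mathbb R^3$ put $B=B(x,\rho)$ and $B'=B(x,3\rho)$. Choose a cutoff $\chi$ equal to one on $B(x,2\rho)$, zero outside $B'$, and with $|\nabla\chi|\le1$.

After the translation, the fields $\chi u_l^i$ satisfy the algorithm on $\Omega$ with initial state $\chi v$, except for a volume source in each solve. This source is bounded pointwise by $C|u_l^i|$ and supported in $B'\setminus B(x,2\rho)$. The weighted estimate with $\varphi=\alpha\min(\rho,\operatorname{dist}(\cdot,B))$ gives
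$$|||G_*^nv|||_B\le\|G^n\|\,|||v|||_{B'}+C^ne^{-\alpha\rho}\sum_{i,l}\|u_l^i\|_{B'},$$
where subscripts denote restriction. Take $L^2$ norms with respect to $x$, divide by $\operatorname{vol}(B)^{1/2}$, and use $\sum_{i,l}\|u_l^i\|\le C^n|||v|||$. With a new constant $C$,
$$\gamma^n\le\|G_*^n\|\le3^{3/2}\big(\|G^n\|+C^ne^{-\alpha\rho}\big).$$
Finally choose $\rho=C_1n$, with $C_1\ge1$ so large that $C^ne^{-\alpha\rho}\le1/50$ for all $n\ge1$. This gives (4.7). The condition $C_0C_1n\le R$ is of the form $n\Delta t\le T_0$ in the original variables. ∎

### 4.4. Unstable Configurations and the Choice of Weights

We now apply the criterion to three configurations, each with $Z=\sqrt{\mu/\varepsilon}$.

**Case 1:** vacuum, with the four subdomains cut out by the planes $x_1=0$ and $x_2=0$.

**Case 2:** the same four subdomains, with $\mu=1$, $\varepsilon=\varepsilon_1$ where $|x_2|<|x_1|$, and $\varepsilon=\varepsilon_2$ where $|x_2|>|x_1|$.

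**Case 3:** vacuum, with $N$ wedges of arbitrary angles.

**Theorem 4.5.** *The last iterate algorithm satisfies (4.7), and is therefore unstable, for every problem that contains one of the following:*

1. *Case 1, if $m\equiv2\pmod 4$;*
2. *Case 2, if $m\ge2$ and $\varepsilon_2/\varepsilon_1$ lies in a certain nonempty open subinterval of $(1/34,34)$ depending on $m$, and also whenever $m\ge2$ and $\varepsilon_1/\varepsilon_2>\cot^4\frac{\pi}{2m}$;*
3. *Case 3, if $m\ge2$, $N>2m$ and $\gcd(m,N)=1$, for example $N=2m+1$.*

*In Case 1, the growth factor per step of the mode with wave number $k$ is*
$$|z|=1+\Big(\frac{2(\sqrt2-1)(2-4/\pi)}{k\Delta t}\Big)^{1/2}(1+o(1))\qquad\text{as }k\Delta t\to\infty. \tag{4.8}$$

*Proof.* For this algorithm, the inequality in condition 1 of Theorem 4.3 reads
$$\tan(m\phi/2)>m\tan(\phi/2). \tag{4.9}$$
For $m\ge2$ it holds on $(0,\pi/m)$, by strict convexity of the tangent. It also holds just to the left of every odd multiple of $\pi/m$ in $(0,\pi)$.

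*Case 3.* Take $Y=X$ and $\phi=2\pi/N<\pi/m$. By Theorem 4.2, the spectrum of $D_0$ consists of the $N$-th roots of unity and $\pm1$. The $m$-th powers of the $N$-th roots of unity are distinct, and $\nu^m\ne\pm1$. So Theorem 4.3 applies.

*Case 2.* Let $F_1$ contain the positive $x_1$ axis, so that $Z_1=Z_3=\varepsilon_1^{-1/2}$ and $Z_2=Z_4=\varepsilon_2^{-1/2}$. The reflections in the two coordinate planes commute with $D(s)$ and preserve $X_1$. Let $Y$ consist of the data that are odd under $x_1\mapsto-x_1$ and even under $x_2\mapsto-x_2$. Such data are determined by their values on $\partial W_1$, so $Y\cap X_1$ has dimension two. The vector $c=(1,-1,-1,1)$ gives an element $a\in Y$, and it solves (4.4) with $\cos\phi=(Z_2-Z_1)/(Z_1+Z_2)$, that is,
$$\tan^4(\phi/2)=\varepsilon_2/\varepsilon_1. \tag{4.10}$$
The spectrum of $D_0|_Y$ thus lies in $\{e^{i\phi},e^{-i\phi},1,-1\}$, and the assumption on $m$-th powers holds whenever $\nu^m\ne\pm1$.

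The inequality $\phi<\pi/m$ is equivalent to $\varepsilon_1/\varepsilon_2>\cot^4\frac\pi{2m}$. Moreover, for each $m\ge2$ the interval $[\pi/4,3\pi/4]$ contains an odd multiple of $\pi/m$. Since $\tan^4(3\pi/8)=17+12\sqrt2<34$, the angles just to its left give the stated subinterval.

*Case 1.* Here the eigenvalues $i$ and $-i$ have the same $m$-th power, and we separate them by duality. If $(E,H)$ solves the equations of the $s$-problem, so does $(H,-E)$, and (2.2) gives
$$\mathcal B^\mp(H,-E)=\mp\, n\times\mathcal B^\mp(E,H).$$
Thus $\mathcal Jg=n\times g$ anticommutes with $S(s)$. It also anticommutes with $\Pi$, because the normal changes sign, so it commutes with $D(s)$. The rotation $\mathcal R$ by a right angle commutes with both $D(s)$ and $\mathcal J$. Directly from the definitions, $\mathcal J\theta_j^\pm=\pm i\theta_j^\pm$ and $\mathcal R\theta_j^\pm=\theta_{j+1}^\pm$.

Let $Y=\{g:\mathcal Jg=\mathcal Rg=ig\}$. Then $Y\cap X_1$ is spanned by $\psi=\sum_ji^{-j}\theta_j^+$, and $D_0\psi=i\psi$ by (4.3). Any other eigenvalue on $Y$ is $\pm1$. For $m\equiv2\pmod4$, condition 2 of Theorem 4.3 holds with $\phi=\pi/2$ and $\beta=1+i$.

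It remains to compute $q$. For data in $Y$, duality and uniqueness give $H=-iE$. Also $2P\theta_j^+=\theta_j^++\theta_j^-$. By Theorem 4.1, $q$ is therefore the minimum of $\int(|\partial_1p|^2+|\partial_2p|^2+|p|^2)$ over the quadrant, among functions with boundary values $e^{-r}$. The function $p_0=e^{-x_1-x_2}$ has these boundary values, has energy $3/4$, and satisfies $(1-\Delta)p_0=-p_0$. With $\Delta_D$ the Dirichlet Laplacian, the sine transform gives
$$\begin{aligned}
\tfrac34-q&=\big((1-\Delta_D)^{-1}p_0,p_0\big)=\frac4{\pi^2}\int_0^\infty\!\!\int_0^\infty\frac{\xi^2\eta^2\,d\eta\,d\xi}{(1+\xi^2)^2(1+\eta^2)^2(1+\xi^2+\eta^2)}\\
&=\frac1\pi\int_0^\infty\frac{\xi^2\,d\xi}{(1+\xi^2)^2\big(1+\sqrt{1+\xi^2}\big)^2}=\frac1\pi\int_0^{\pi/2}\cos^2t\,\frac{1-\cos t}{1+\cos t}\,dt=\frac4\pi-\frac54 .
\end{aligned}$$
So $q=2-4/\pi$. By (4.6), $\operatorname{Re}\omega_0=\sqrt{(\sqrt2-1)q}$, and $\kappa=2/(k\Delta t)$ gives (4.8). In all three cases, Theorem 4.4 yields (4.7). ∎

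Table 1 collects these results. A decomposition into boxes, like the $2\times2\times2$ one used for the microwave oven in [10], contains Case 1 wherever an interior edge runs through air. On such a decomposition one iteration per time step is stable and two are not.

| Case | Subdomains at the edge | Medium | Unstable $m$ | Growth per step as $k\Delta t\to\infty$ |
|---|---|---|---|---|
| 1 | 4, right angles | vacuum | $2,6,10,\dots$ | $1+0.77\ldots\,(k\Delta t)^{-1/2}$ |
| 2 | 4, right angles | two dielectrics, ratio as in Theorem 4.5 | any given $m\ge2$ | $1+C(k\Delta t)^{-1}$ |
| 3 | $N$, any angles | vacuum | $2\le m<N/2$, coprime to $N$ | $1+C(k\Delta t)^{-1}$ |

*Table 1. Instabilities of the last iterate algorithm, with the growth factor to leading order.*

Since later iterates are more accurate, it is natural to give them more weight. The last theorem shows that this always destroys stability in some medium.

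**Theorem 4.6.** *If $w_l\ne w_{m+1-l}$ for some $l$, there is a nonempty open interval of ratios $\varepsilon_2/\varepsilon_1$ for which (4.7) holds for every problem containing Case 2. Consequently, for weights $w_1\le\dots\le w_m$, algorithm (3.1)–(3.2) is stable for all decompositions and media of Section 2 if and only if $w_1=\dots=w_m=1/m$. In particular, the last iterate algorithm has this property if and only if $m=1$.*

*Proof.* For $\nu=e^{i\phi}$ with $\nu^m=-1$, we have
$$2b(\phi)=e^{i\phi/2}\sum_{l=1}^m(w_{m+1-l}-w_l)\,\nu^{l-1}.$$
The sum is a nonzero polynomial of degree less than $m$, so it cannot vanish at all $m$ roots of $\nu^m=-1$. Since $b$ is even and $b(\pi)=0$, there is an odd multiple $\phi_*\in(0,\pi)$ of $\pi/m$ with $b(\phi_*)\ne0$.

As $\phi$ approaches $\phi_*$ from one of the two sides, $b(\phi)\tan(m\phi/2)$ tends to $+\infty$. On an open interval on that side, condition 1 of Theorem 4.3 holds and $\nu^m\ne\pm1$. By (4.10), these angles are realized in Case 2, with the subspace $Y$ used there. Theorem 4.4 now gives (4.7).

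Nondecreasing weights with $w_1=w_m$ are all equal, and equal weights are stable by Theorem 3.1. ∎

## 5. Conclusions

Convergence of the Schwarz iteration within a time step does not make its truncation safe. At a cross edge, the high frequency limit of the iteration has non-real eigenvalues on the unit circle. Their interaction with the Crank–Nicolson scheme makes every fixed number $m\ge2$ of iterations unstable in suitable configurations. Because an edge has no length scale, reducing the time step does not help. Replacing the last iterate by the mean of all iterates removes the instability with the same number of solves, although the error bound we proved decays only like $m^{-1/2}$.

Several questions remain. For boxes in vacuum and $m\ge3$ with $m\not\equiv2\pmod4$, our criterion is not met, and we do not know whether the last iterate algorithm is stable. Unequal weights with $w_l=w_{m+1-l}$ are also undecided. We have not treated relaxation, Krylov acceleration, overlap, or the optimized conditions of [10], and we report no numerical experiments. On a mesh of size $h$ the wave number is limited to $k\lesssim1/h$. We therefore expect the instability to appear when $\Delta t/h$ is large, which is the regime in which implicit schemes are used. Determining the threshold requires a fully discrete analysis.
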